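\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\GG}{\mathscr G^\dagger}
\newcommand{\FF}{\mathscr F}
\newcommand{\vv}{\mathbf v}
\newcommand{\dd}{\mathrm d}

\title{Depth Separation for the Navier--Stokes Solution Operator: Approximation and Generalization Beyond Variation Spaces}
\author{Claude}
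\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer neural operators converge at algebraic rates when the target is well approximated by balls of a variation space. We prove that this condition fails for a standard benchmark of operator learning, the two-dimensional Navier--Stokes equations with Gaussian initial vorticity. For every viscosity, every final time and every algebraic decay rate of the covariance, a two-layer network of width $N$ has $L^2$ error at least $\exp(-C(\log\log N)^\kappa)$, whatever its activations, weights and linear encoder and decoder. The same bound holds for operators of variation norm at most $N$ and for $N$-term polynomial chaos expansions. On a Sobolev ball of radius $R$, a fixed relative accuracy already requires variation norm $\exp(e^{cR})$. Deep ReLU networks, on the other hand, approximate and learn the same operator at algebraic rates. The lower bounds are proved by embedding the set disjointness problem into the flow near an unstable shear.
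\end{abstract}

\section{Introduction}

A neural operator is trained to reproduce a map between function spaces, usually the map from the data of a partial differential equation to its solution. Encoder--decoder architectures such as DeepONet \cite{deeponet} and PCA-Net \cite{pca} place a finite-dimensional network between two linear maps, while the Fourier neural operator \cite{fno} alternates convolutions with pointwise nonlinearities. One of the most widely used tests of these methods comes from \cite{fno}: predict the vorticity of a two-dimensional periodic Navier--Stokes flow from an initial vorticity drawn from a Gaussian random field.

Smoothness of finite order does not explain why such tasks are feasible. Classes of Lipschitz or $C^k$ operators admit no algebraic rates, in the number of parameters \cite{ls} or of samples \cite{klmh}. Finding practically relevant classes that do admit them is listed as an open problem in \cite{tour}. Holomorphic operators are one candidate \cite{dnsz,rwz}, and classes of Barron type are another. A spectral Barron theory for elliptic solution operators is developed in \cite{cao}.

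Our starting point is the work of Yang and Shi \cite{ys}. They define a variation space of operators between Hilbert spaces and show that its bounded linear elements are the Schatten-$1$ operators. They prove algebraic approximation and generalization bounds for two-layer encoder--decoder networks, under assumptions that allow Gaussian inputs. Their approximation theorem extends to every target that is algebraically approximable by variation-norm balls. It is natural to ask whether the solution operators met in practice are of this kind. Navier--Stokes flow looks like a favorable case, since it depends analytically on the initial data and parabolic smoothing makes its derivative a Schatten-$1$ operator at every point.

We show that the answer is negative for this operator, and that no other theory of two-layer networks can give algebraic rates for it. There are three main results.

\smallskip
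\noindent\textbf{(1) No algebraic rate at depth two:}
For Gaussian inputs,
\[
\text{error of any two-layer network of width }N\;\ge\;\exp\bigl(-C(\log\log N)^{\kappa}\bigr).
\]
Each neuron may have its own activation, and the weights are unrestricted. The bound also holds for variation-norm balls of radius $N$ and for best $N$-term polynomial chaos.

\smallskip
\noindent\textbf{(2) Doubly exponential variation norm on bounded sets:}
On a Sobolev ball of any order and of large radius $R$, uniform accuracy $cR$ requires variation norm at least $\exp(e^{cR})$. Here $R$ is proportional to the Reynolds number.

\smallskip
\noindent\textbf{(3) Algebraic rates with depth:}
Deep ReLU encoder--decoder networks approximate the operator at an algebraic rate, and least squares over these networks learns it at an algebraic rate. This part follows the emulation method of \cite{klm}. Together with (1), it gives what is, to our knowledge, the first superpolynomial depth separation for the solution operator of a standard benchmark under its own input distribution.

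\smallskip
The lower bounds combine two effects. Near an unstable shear of amplitude $R$, the flow amplifies a perturbation of the lowest Fourier modes by a factor $e^{cR}$. Also, two high-frequency waves with neighboring wave vectors leave a small deposit in those modes before viscosity removes them. We prepare exponentially many such pairs of waves. One set $X$ selects first members of pairs, and another set $Y$ selects second members. The state at the final time then distinguishes $X\cap Y=\emptyset$ from $|X\cap Y|=1$. A two-layer network makes this state essentially a matrix of low rank in $(X,Y)$, and such a matrix cannot make the distinction.

Several ingredients are classical. The instability of sinusoidal shears goes back to Meshalkin and Sinai \cite{ms}, and the eigenvalue problem that we use was studied by Li \cite{li}. The energy--enstrophy form is used for viscous Kolmogorov flows in \cite{lx}. The transfer from pairs of high modes to a low mode is the mechanism of Bourgain and Pavlovi\'c \cite{bp}, and our Fourier norms are those of Lei and Lin \cite{ll}. The rank bound for disjointness is a version of Razborov's theorem \cite{raz}. The main new step is a curvature estimate for the set of initial data whose flow stays near the shear. It is uniform in a rough random background, which allows the embedding to be carried out inside the Gaussian measure.

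Section~\ref{sec:setting} defines the operator and the approximation classes. Sections~\ref{sec:approx} and~\ref{sec:gen} contain the approximation and generalization results. The lower bounds are proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. The disjointness lemma and three propositions on the flow are proved in the appendices.

\section{The Navier--Stokes Operator and Variation Spaces}\label{sec:setting}

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ carry normalized Lebesgue measure. Let $\cU=\cV$ be the space of real, mean-zero functions in $L^2(\mathbb T^2)$, with norm $\|\cdot\|$. We write $e_\xi(x)=e^{i\xi\cdot x}$, and $H^s$ denotes the mean-zero Sobolev space with $\|f\|_{H^s}^2=\sum_{\xi\ne0}|\xi|^{2s}|\hat f(\xi)|^2$. The constants $c,C>0$ may change from line to line. They depend only on the fixed parameters of the problem and on a Sobolev index $s$ when one is present.

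\subsection{The Solution Operator}

The velocity of a vorticity $f$ is $\vv(f)=\nabla^\perp\Delta^{-1}f$, where $\nabla^\perp=(-\partial_2,\partial_1)$. Put
\[
\cN(f,g):=-\tfrac12\bigl(\vv(f)\cdot\nabla g+\vv(g)\cdot\nabla f\bigr),
\qquad b(x):=\cos(x_1+x_2).
\]
Fix $\nu>0$, $T>0$ and $\beta\in\mathbb R$, and consider
\begin{equation}\label{ns}
\partial_t\omega=\nu\Delta\omega+\cN(\omega,\omega)+\beta b,\qquad \omega(0)=u .
\end{equation}
For $u\in\cU$ there is a unique solution in $C([0,T];\cU)\cap L^2(0,T;H^1)$. It is smooth for $t>0$, depends continuously on $u$, and satisfies $\|\omega(t)\|\le\|u\|+|\beta|T$; see \cite{cf}. The target operator is
\[
\GG:\cU\to\cV,\qquad \GG(u):=\omega(T).
\]
The usual energy computation with Ladyzhenskaya's inequality gives
\begin{equation}\label{lady}
\bigl\langle\cN(f,f)-\cN(g,g),f-g\bigr\rangle_{H^{-1}}
\le C\|g\|\,\|f-g\|_{H^{-1}}\|f-g\| .
\end{equation}
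By Gronwall's inequality, it follows that for $R\ge1$,
\begin{equation}\label{lip}
\|\GG(u)-\GG(u')\|_{H^{-1}}\le e^{CR^2}\|u-u'\|_{H^{-1}},\qquad \|u\|,\|u'\|\le R .
\end{equation}

Let $\{\phi_j\}_{j\ge1}$ be the orthonormal basis of functions $\sqrt2\cos(\xi\cdot x)$ and $\sqrt2\sin(\xi\cdot x)$, ordered by increasing $|\xi|$. Thus $|\xi|^2\asymp j$.

\begin{assumption}[Gaussian input]\label{ass}
The input law $\rho$ is a centered Gaussian measure on $\cU$. Its covariance satisfies $\mathcal C\phi_j=\lambda_j\phi_j$, with $\lambda_j\asymp j^{-\alpha}$ for some $\alpha>1$.
\end{assumption}

The choice $\beta=0$ is the unforced equation. The benchmark of \cite{fno} has forcing proportional to $\sin(2\pi(x_1+x_2))+\cos(2\pi(x_1+x_2))$ on the unit torus, and covariance proportional to $(-\Delta+49)^{-5/2}$. On mean-zero vorticities it is, after rescaling and translation, a case of \eqref{ns} with $\alpha=5/2$.

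\subsection{Variation Spaces and Encoder--Decoder Architectures}

Let $\sigma(t)=t_+$, and let $\mathcal H$ be a separable Hilbert space of inputs. Following \cite{ys}, the variation space $\mathbb V(\mathcal H;\cV)$ consists of the operators
\[
\FF(u)=\int\sigma\bigl(h_0+\langle u,h\rangle_{\mathcal H}\bigr)\,\dd\mathfrak m(h_0,h),
\]
where $\mathfrak m$ is a $\cV$-valued measure of bounded variation on the unit ball of $\mathbb R\oplus\mathcal H$. The norm of $\FF$ is the least total variation of such a measure. We use Maurey's sampling bound; see \cite[Section 5]{ys}. If $\|\FF\|_{\mathbb V}\le B$ and $u$ is a random input, there is a sum $\FF_N$ of $N$ such neurons, with outer weights of total norm at most $B$, for which
\begin{equation}\label{maurey}
\mathbb E\|\FF(u)-\FF_N(u)\|^2\le B^2\bigl(1+\mathbb E\|u\|_{\mathcal H}^2\bigr)/N .
\end{equation}

Our lower bound applies to a larger class than these networks. A \emph{ridge operator} is an element of $L^2_\rho(\cV)$ of the form $u\mapsto g(\langle u,h\rangle)$, with $h\in\cU$ and $g:\mathbb R\to\cV$ Borel. A \emph{chaos monomial} is an operator
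\[
u\mapsto v\prod_j\mathrm{He}_{k_j}\bigl(\lambda_j^{-1/2}\langle u,\phi_j\rangle\bigr),\qquad v\in\cV,\quad \sum_jk_j<\infty,
\]
where $\mathrm{He}_k$ is the Hermite polynomial of degree $k$. Let $\Sigma_N$ be the set of sums of $N$ terms, each a ridge operator or a chaos monomial. Define
\[
\mathcal W_N:=\inf_{\FF\in\Sigma_N}\|\GG-\FF\|_{L^2_\rho(\cV)},
\qquad
\mathcal E_B:=\inf_{\|\FF\|_{\mathbb V(\cU;\cV)}\le B}\|\GG-\FF\|_{L^2_\rho(\cV)} .
\]
The class $\Sigma_N$ contains every two-layer network of width $N$ with square-integrable neurons, for any bounded linear encoder and decoder of any dimensions.

For the upper bounds we use the encoder $E_mu=(\langle u,\phi_j\rangle)_{j\le m}$ and the decoder $D_ny=\sum_{j\le n}y_j\phi_j$. For an integer $S\ge2$, let $\mathscr D(S)$ be the set of operators $D_n\circ g\circ E_m$ with the following properties. The map $g$ is a feedforward ReLU network of any depth with at most $S$ units, counting inputs and outputs. Its weights and biases lie in $S^{-1}\mathbb Z\cap[-S,S]$, and $\sup|g|\le S$. This class is finite, with $\log|\mathscr D(S)|\le CS^3$.

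\section{Operator Approximation Theory for Navier--Stokes Flow}\label{sec:approx}

We begin with Gaussian inputs.

\begin{theorem}[Lower bound at depth two]\label{thm:gauss}
Suppose Assumption~\ref{ass} holds. There are $\kappa>0$, depending only on $\alpha$, and $C>0$ such that, for all sufficiently large $N$ and $B$,
\[
\mathcal W_N\ge\exp\bigl(-C(\log\log N)^\kappa\bigr),
\qquad
\mathcal E_B\ge\exp\bigl(-C(\log\log B)^\kappa\bigr).
\]
\end{theorem}

In particular, $\GG$ is not in $\mathbb V(\cU;\cV)$ and is not algebraically approximable by its balls. This remains true however large the viscosity or the exponent $\alpha$, and however short the time. The same mechanism acts on bounded sets, where it is visible at a fixed relative accuracy.

\begin{theorem}[Variation norm on Sobolev balls]\label{thm:ball}
Let $s\ge0$. There is $c>0$ such that the following holds for all sufficiently large $R$. If $\FF\in\mathbb V(H^s;\cV)$ satisfies
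\[
\sup_{\|u\|_{H^s}\le R}\|\FF(u)-\GG(u)\|\le cR,
\]
then $\|\FF\|_{\mathbb V(H^s;\cV)}\ge\exp(e^{cR})$.
\end{theorem}

Deep networks need only one exponential in $R$, and this is enough for an algebraic rate under $\rho$.

\begin{theorem}[Deep encoder--decoder approximation]\label{thm:deep}
Let $R\ge1$ and $0<\varepsilon<1$. For every integer $S\ge e^{CR^2}\varepsilon^{-C}$ there is $\FF\in\mathscr D(S)$ with $\sup_{\|u\|\le R}\|\FF(u)-\GG(u)\|\le\varepsilon$. Under Assumption~\ref{ass},
\[
\min_{\FF\in\mathscr D(S)}\|\GG-\FF\|_{L^2_\rho(\cV)}\le CS^{-c},\qquad S\ge2 .
\]
\end{theorem}

\noindent\textbf{Parametric complexity.}
For accuracy $\varepsilon$ in $L^2_\rho(\cV)$, a deep network needs at most $\varepsilon^{-C}$ parameters as $\varepsilon\to0$. A two-layer network needs at least
\[
\exp\Bigl(\exp\bigl(c(\log\varepsilon^{-1})^{1/\kappa}\bigr)\Bigr)
\]
neurons, which exceeds every quasi-polynomial function of $\varepsilon^{-1}$.

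\smallskip
\noindent\textbf{Comparison with lower bounds in operator learning.}
The superpolynomial bounds of \cite{klmh,ls} concern the worst operator in a smoothness class, and give no information on a specified equation. For specified transport problems with discontinuities, \cite{lmhm} proves algebraic lower bounds that come from the linear decoder. Theorems~\ref{thm:gauss} and~\ref{thm:ball} do not depend on the decoder, since their proofs use only four smooth linear measurements of the solution. Upper bounds for Navier--Stokes flow by deep networks appear in \cite{klm,sch}. Theorem~\ref{thm:deep} is included to obtain such a bound under the same Gaussian law as the lower bound.

\smallskip
\noindent\textbf{Comparison with finite-dimensional depth separation.}
The separations of \cite{dan,es}, and the recent ones for Gaussian and product measures \cite{bgo,bruna,prod}, concern functions chosen or modeled for the purpose, in a dimension that tends to infinity. Rank bounds for ridge functions with arbitrary profiles also appear in \cite{bruna,prod}. Here the target is a single operator prescribed by the equation, and the work lies in finding a hard matrix among its values.

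\smallskip
\noindent\textbf{Comparison with polynomial chaos.}
For diffusion problems with sufficiently smooth log-Gaussian coefficients, the Wiener--Hermite coefficients are $\ell^p$-summable for some $p<2$ \cite{dnsz}. Such summability gives the $N$-term rate $N^{1/2-1/p}$. By Theorem~\ref{thm:gauss}, the orthonormal Wiener--Hermite coefficients of $\GG$ therefore lie in no $\ell^p$ with $p<2$. Slow convergence of these expansions in turbulence models was observed long ago \cite{cc}.

\smallskip
\noindent\textbf{Remarks on scope.}
The results are asymptotic, and we do not claim that $\kappa$ is optimal. Theorem~\ref{thm:gauss} is driven by rare inputs of large amplitude, so it does not predict the error at the accuracies of current experiments. The forcing is restricted to multiples of $b$, so that the shear used below is an exact solution.

\section{Generalization of Operator Learning for Navier--Stokes Flow}\label{sec:gen}

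Let $(u_k,v_k)_{k=1}^K$ be independent copies of $(u,v)$, where $u\sim\rho$, $\mathbb E[v\mid u]=\GG(u)$ and $\mathbb E\|v\|^2<\infty$. Constants in this section may depend on this moment.

\begin{corollary}[Separation of learning rates]
Suppose Assumption~\ref{ass} holds, and let $K$ be sufficiently large.
\begin{enumerate}[(1)]
\item Fix $A\ge1$ and let $N\le\exp((\log K)^A)$. Every estimator $\widehat{\mathscr G}$ that lies in $\Sigma_N$, or has variation norm at most $N$, satisfies
\[
\|\widehat{\mathscr G}-\GG\|_{L^2_\rho(\cV)}\ge\exp\bigl(-C(A\log\log K)^\kappa\bigr).
\]
\item A least-squares estimator $\widehat{\mathscr G}$ over $\mathscr D(\lceil K^{1/8}\rceil)$ satisfies
$\mathbb E\|\widehat{\mathscr G}-\GG\|^2_{L^2_\rho(\cV)}\le CK^{-c}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorem~\ref{thm:gauss}. For (2), let $S=\lceil K^{1/8}\rceil$ and $\ell_{\FF}(u,v)=\|\FF(u)\|^2-2\langle\FF(u),v\rangle$. Up to a constant independent of $\FF$, the mean of $\ell_{\FF}$ is $\|\FF-\GG\|_{L^2_\rho(\cV)}^2$. Empirical minimality and Theorem~\ref{thm:deep} give
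\[
\mathbb E\|\widehat{\mathscr G}-\GG\|^2_{L^2_\rho(\cV)}
\le CS^{-c}+2\,\mathbb E\max_{\FF\in\mathscr D(S)}\Bigl|\frac1K\sum_{k=1}^K\ell_{\FF}(u_k,v_k)-\mathbb E\ell_{\FF}\Bigr| .
\]
We have $|\ell_{\FF}|\le S^2+2S\|v\|$. By symmetrization and the maximal inequality for finitely many Rademacher sums, the last term is at most $CS^2(S^3/K)^{1/2}\le CK^{-1/16}$.
\end{proof}

Part (1) applies to the path-norm-constrained estimator of \cite{ys} whenever its width or its path norm is polynomial in $K$, even with noiseless data.

\section{Proofs of Theorems \ref{thm:gauss} and \ref{thm:ball}}\label{sec:lower}

Throughout this section and Appendices~\ref{app:amp} and~\ref{app:graph}, $R$ is sufficiently large. Since $\cN(b,b)=0$ and $\Delta b=-2b$, equation \eqref{ns} has the solution
\[
\bar\omega(t)=r(t)b,\qquad r'=-2\nu r+\beta,\qquad r(0)=R,
\]
and $cR\le r(t)\le CR$ on $[0,T]$. The linearization at $\bar\omega$ is $\nu\Delta+r\cL$, where $\cL:=2\cN(b,\cdot)$.

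Let $P$ and $P_0$ be the projections onto the modes $|\xi|^2=1$ and $|\xi|^2=2$. The range $\cP$ of $P$ has dimension four. Let $Q$ be the Fourier multiplier $1-2|\xi|^{-2}$, and put $\cQ(f,g)=\langle Qf,g\rangle$ and $\cQ(f)=\cQ(f,f)$. The multiplier equals $-1$ on $\cP$, vanishes on the range of $P_0$, and is at least $1/2$ elsewhere. Conservation of energy and enstrophy by the Euler nonlinearity, followed by polarization, gives
\begin{equation}\label{cons}
\cQ(f,\cN(f,f))=0,\qquad 2\cQ(f,\cN(z,f))=-\cQ(z,\cN(f,f)),\qquad \cQ(f,\cL f)=0 .
\end{equation}
The last identity uses $Qb=0$. Comparing multipliers also gives
\begin{equation}\label{visc}
\cQ(f,\Delta f)=2\|f\|^2-\|\nabla f\|^2\le-2\cQ(f).
\end{equation}

The first proposition describes the unstable and stable coordinates of $\cL$.

\begin{proposition}[Hyperbolic coordinates]\label{prop:spec}
There are $\mu>0$ and real-linear maps $a_\pm:\cU\to\mathbb C^2$, given by integration against smooth functions and vanishing on the range of $P_0$, with the following properties.
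\begin{enumerate}[(1)]
\item $a_\pm(\cL f)=M_\pm a_\pm(f)$, where $M_\pm$ is diagonal and its diagonal entries have real part $\pm\mu$.
\item $a_+$ maps $\cP$ bijectively onto $\mathbb C^2$.
\item $E_0(f):=|a_+(f)|^2+|a_-(f)|^2+\cQ(f)\asymp\|(I-P_0)f\|^2$.
\end{enumerate}
\end{proposition}

We identify $\mathbb C^2$ with $\mathbb R^4$ and set
\[
F:=a_+\circ\GG,\qquad L:=\exp\Bigl(\mu\int_0^Tr(t)\,\dd t\Bigr),\qquad\text{so that } e^{cR}\le L\le e^{CR}.
\]

\begin{proposition}[Amplification]\label{prop:amp}
There is $\gamma>0$, independent of $R$, with the following property. Let $\bar\omega+z$ solve \eqref{ns} with initial value $u_*$ and $\sup_t\|z(t)\|\le\gamma$. If $p\in\cP$ and $L\|p\|\le\gamma R$, then
\[
cL\|p\|\le|F(u_*+p)-F(u_*)|\le CL\|p\| .
\]
\end{proposition}

The third proposition shows that a small perturbation $w$ of the other modes can be compensated by a correction $\Phi(w)\in\cP$, and it computes the curvature of $\Phi$. Let $\cA$ be the Banach space of real mean-zero distributions with norm $\|f\|_{\cA}=\sum_{\xi\ne0}|\xi|^{-1}|\hat f(\xi)|$. For integers $\Lambda\ge2$ and $j\ge1$, define
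\[
\xi_j=(j\Lambda,j\Lambda),\quad \xi_j'=\xi_j+(1,0),\quad
\psi_j=(j\Lambda)^2\cos(\xi_j\cdot x),\quad \psi_j'=(j\Lambda)^2\cos(\xi_j'\cdot x).
\]
Put $p_0=(16\nu)^{-1}\cos x_1\in\cP$ and $\delta=R^{-23}$.

\begin{proposition}[Curvature of the stable set]\label{prop:graph}
There is a smooth map $\Phi$ from $\{w\in\cA:Pw=0,\ \|w\|_{\cA}<3\delta\}$ to $\cP$, with $\|\Phi(w)\|\le R^{-1}$, such that the following hold on its domain.
\begin{enumerate}[(1)]
\item If $\|w\|\le3\delta$, then the solution $\bar\omega+z$ with initial value $u_*=Rb+w+\Phi(w)$ satisfies $\sup_t\|z(t)\|\le R^{-1}$, and $F(u_*)=0$.
\item For all $\Lambda\ge2$ and $j,l\ge1$,
\[
\bigl\|D^2\Phi(w)[\psi_j,\psi_l']-\mathbf 1_{\{j=l\}}\,p_0\bigr\|\le CR^{34}/\Lambda .
\]
\end{enumerate}
\end{proposition}

These propositions are proved in Appendices~\ref{app:spec}, \ref{app:amp} and~\ref{app:graph}. We now use them to embed disjointness.

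Fix $s_1=\max\{s,2\alpha\}$, taking $s=0$ for Theorem~\ref{thm:gauss} and $\alpha=2$ for Theorem~\ref{thm:ball}. With a small constant $\vartheta>0$, let
\[
d=\lfloor e^{\vartheta R}\rfloor,\qquad \Lambda=d^3,\qquad \theta^2=\frac{\gamma R}{2L\|p_0\|}.
\]
For $X,Y\subset\{1,\dots,d\}$, put $w_X=\theta\sum_{j\in X}\psi_j$ and $w_Y'=\theta\sum_{l\in Y}\psi_l'$. Their $H^{s_1}$ norms are at most $C\theta d^{4s_1+9}$. We fix $\vartheta$ so small that
\begin{equation}\label{small}
\|w_X\|_{H^{s_1}}+\|w_Y'\|_{H^{s_1}}\le e^{-cR}.
\end{equation}
The $H^{s_1}$ norm controls the norms of $\cU$ and $\cA$, and also $\|\mathcal C^{-1}\cdot\|$. Let
\[
\Omega=\{w\in\cU:Pw=0,\ \|w\|+\|w\|_{\cA}\le\delta\}.
\]
For $w\in\Omega$ and $\eta\in\cP$ with $\|\eta\|\le1/L$, define $u_{X,Y}=u_X+u_Y'$ by
\begin{equation}\label{split}
u_X=Rb+w+\eta-\Phi(w)+w_X+\Phi(w+w_X),\qquad u_Y'=w_Y'+\Phi(w+w_Y').
\end{equation}

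\begin{lemma}[Embedding of disjointness]\label{lem:embed}
There is $c_0>0$ such that, for all such $w$ and $\eta$, we have $|F(u_{X,Y})|\le CR$ for all $X,Y$, and
\[
|F(u_{X,Y})|\le\frac{c_0R}{20}\quad\text{if }X\cap Y=\emptyset,
\qquad
|F(u_{X,Y})|\ge2c_0R\quad\text{if }|X\cap Y|=1 .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\|\GG(u)\|\le\|u\|+|\beta|T$. Let $\tilde w=w+w_X+w_Y'$ and $u_*=Rb+\tilde w+\Phi(\tilde w)$. Then $u_{X,Y}=u_*+p$, where
\[
p=\eta-\int_0^1\!\!\int_0^1D^2\Phi(w+tw_X+t'w_Y')[w_X,w_Y']\,\dd t\,\dd t' .
\]
By Proposition~\ref{prop:graph}(2),
\[
\bigl\|p+\theta^2|X\cap Y|\,p_0\bigr\|\le L^{-1}+C\theta^2d^2R^{34}/\Lambda=o(R/L).
\]
Hence $L\|p\|=\bigl(\tfrac\gamma2|X\cap Y|+o(1)\bigr)R$, uniformly as $R\to\infty$. By Proposition~\ref{prop:graph}(1), $F(u_*)=0$ and Proposition~\ref{prop:amp} applies when $|X\cap Y|\le1$. This gives the other two bounds.
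\end{proof}

The next lemma is proved in Appendix~\ref{app:disj}. An $\mathbb R^4$-valued function of $(X,Y)$ is said to have rank at most $M$ if each of its four components is a matrix of rank at most $M$.

\begin{lemma}[Approximate rank of unique disjointness]\label{lem:disj}
For $d\ge5$ there is a probability measure $\mathbb P_*$ on pairs $(X,Y)$ with the following property. Let $f$ be $\mathbb R^4$-valued, with $|f|\le H$ everywhere, $|f|\le1/10$ when $X\cap Y=\emptyset$, and $|f|\ge1$ when $|X\cap Y|=1$. If $g$ has rank at most $M$ and
\[
\mathbb E_*|f-g|^2\le10^{-2}(d+1)^{-3},
\]
then $M\ge c\exp(c\sqrt d)$, where $c>0$ depends only on $H$.
\end{lemma}

\subsection*{Proof of Theorem \ref{thm:ball}}

Take $w=\eta=0$. Then $\|u_{X,Y}\|_{H^s}\le CR$ and $\|u_Y'\|_{H^s}\le1$. After changing $R$ by a constant factor, we may assume that $\|\FF(u_{X,Y})-\GG(u_{X,Y})\|\le c_1R$ for all $X,Y$, where $c_1$ is as small a constant as we wish. By Lemma~\ref{lem:embed}, the function
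\[
f(X,Y)=a_+(\FF(u_{X,Y}))/(c_0R)
\]
satisfies the hypotheses of Lemma~\ref{lem:disj} with $H=C$.

Let $B=\|\FF\|_{\mathbb V(H^s;\cV)}$, and apply \eqref{maurey} to the input $u_{X,Y}$ with $(X,Y)\sim\mathbb P_*$. In each of the $N$ neurons, round $\langle u_Y',h\rangle_{H^s}\in[-1,1]$ to a multiple of $1/N$. This changes the network by at most $B/N$. Each neuron becomes a matrix with at most $2N+1$ distinct columns. We obtain $g$ of rank at most $3N^2$ with $\mathbb E_*|f-g|^2\le CB^2/N$. Taking $N=\lceil C(1+B)^2d^3\rceil$, Lemma~\ref{lem:disj} gives $3N^2\ge c\exp(c\sqrt d)$. Since $d=\lfloor e^{\vartheta R}\rfloor$, this yields $B\ge\exp(e^{cR})$. \qed

\subsection*{Proof of Theorem \ref{thm:gauss}}

\noindent\emph{Step 1: comparison with the Gaussian measure.}
Let $\rho'$ be the law of $(I-P)u$, and put $\epsilon=(\alpha-1)/2$. If $w\sim\rho'$, then with independent standard normal variables $g_j$,
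\[
(\|w\|+\|w\|_{\cA})^2\le C\|w\|_{H^\epsilon}^2\le C\sum_jj^{-1-\epsilon}g_j^2 .
\]
Let $J=\lceil C\delta^{-2/\epsilon}\rceil$. By Markov's inequality, the terms $j>J$ contribute at most $\delta^2/2$ with probability at least $1/2$. The other terms contribute at most $\delta^2/2$ if $|g_j|\le c\delta$ for all $j\le J$. Thus
\[
\rho'(\Omega)\ge\tfrac12(c\delta)^J\ge\exp(-CR^\kappa),\qquad \kappa:=2+\frac{92}{\alpha-1}.
\]

Draw $w$ from $\rho'$ conditioned on $\Omega$. Independently, draw $\eta$ uniformly from the ball of radius $1/L$ in $\cP$. Fix $X,Y$. Then $(I-P)u_{X,Y}=w+h$, where $h=Rb+w_X+w_Y'$ is deterministic, and $\|h\|+\|\mathcal C^{-1}h\|\le CR$ by \eqref{small}. By the Cameron--Martin formula, the density of $w+h$ with respect to $\rho'$ is at most
\[
\rho'(\Omega)^{-1}\sup_{w\in\Omega}\exp\bigl(\langle\mathcal C^{-1}h,w\rangle+\tfrac12\langle\mathcal C^{-1}h,h\rangle\bigr)\le\exp(CR^\kappa).
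\]
Given $w$, the vector $Pu_{X,Y}$ is uniform on a ball of radius $1/L$ inside the unit ball of $\cP$. Its density with respect to the law of $Pu$ is therefore at most $CL^4$. Consequently, for every Borel map $g:\cU\to\mathbb R^4$ and all $X,Y$,
\begin{equation}\label{dom}
\mathbb E_{w,\eta}|F(u_{X,Y})-g(u_{X,Y})|^2\le\exp(CR^\kappa)\,\|F-g\|_{L^2_\rho}^2 .
\end{equation}

\smallskip
\noindent\emph{Step 2: reduction to low rank.}
Let $\Pi_k$ be the orthogonal projection onto the Wiener chaoses of order less than $k$. If $\tilde F:\cU\to\mathbb R^4$ is Lipschitz, its chaos components satisfy
\[
\sum_jj\|\tilde F_j\|_{L^2_\rho}^2=\mathbb E\|D\tilde F\,\mathcal C^{1/2}\|_{\mathrm{HS}}^2\le\operatorname{Lip}(\tilde F)^2\operatorname{tr}\mathcal C .
\]
Let $\tilde F$ be $F$ composed with the metric projection onto the ball of radius $t\ge1$. By \eqref{lip}, $\operatorname{Lip}(\tilde F)\le e^{Ct^2}$. By the Gaussian tail bound, $\|F-\tilde F\|_{L^2_\rho}\le Ce^{-ct^2}$. Taking $t^2$ to be a small multiple of $\log k$ gives $\|F-\Pi_kF\|_{L^2_\rho}\le Ck^{-c}$.

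Let $\FF\in\Sigma_N$ and $g=\Pi_N(a_+\circ\FF)$. Then
\begin{equation}\label{trunc}
\|F-g\|_{L^2_\rho}\le C\|\GG-\FF\|_{L^2_\rho(\cV)}+CN^{-c}.
\end{equation}
The projection $\Pi_N$ turns a ridge term into a polynomial of degree less than $N$ in $\langle u,h\rangle$, by truncating its one-dimensional Hermite series. At $u=u_X+u_Y'$ this polynomial has rank at most $N$, by the binomial theorem.

A chaos monomial is either removed by $\Pi_N$ or has degree less than $N$. By \eqref{split}, each coordinate of $u_{X,Y}$ outside $\cP$ depends on at most one of $X$ and $Y$. Each of the four coordinates in $\cP$ contributes a factor of rank at most $N$. So the monomial has rank at most $N^4$. Using the polynomial version of $g$, we conclude that $g(u_{X,Y})$ has rank at most $N^5$ for all $w,\eta$.

\smallskip
\noindent\emph{Step 3: conclusion.}
Choose $R=(3/\vartheta)\log\log N$, so that $d=\lfloor(\log N)^3\rfloor$. For large $N$, the rank $N^5$ is below the bound of Lemma~\ref{lem:disj}. We apply that lemma to $F(u_{X,Y})/(c_0R)$, as Lemma~\ref{lem:embed} permits. For all $w,\eta$ it gives
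\[
\mathbb E_*|F(u_{X,Y})-g(u_{X,Y})|^2\ge cR^2d^{-3}.
\]
Averaging over $w,\eta$ and using \eqref{dom}, we get $\|F-g\|_{L^2_\rho}\ge\exp(-CR^\kappa)$. The term $CN^{-c}$ in \eqref{trunc} is negligible in comparison, which proves the bound on $\mathcal W_N$. Finally, \eqref{maurey} gives $\mathcal W_N\le\mathcal E_B+CBN^{-1/2}$. The choice $N=\lceil B^4\rceil$ proves the bound on $\mathcal E_B$. \qed

\section{Proof of Theorem \ref{thm:deep}}\label{sec:upper}

Let $\|u\|\le R$, and let $P_{\le\Lambda}$ be the projection onto $|\xi|\le\Lambda$. We call a number \emph{moderate} if it is at most $e^{CR^2}\varepsilon^{-C}$.

The product $\omega\,\vv(\omega)$ is bounded by $CR^2$ in $L^{8/5}\subset H^{-1/4}$. Duhamel's formula, with the integrable kernel $t^{-7/8}$, then gives $\|\omega(T)\|_{H^{1/2}}\le CR^2$. So $\|(I-P_{\le\Lambda_0})\omega(T)\|\le\varepsilon/2$ for $\Lambda_0=CR^4\varepsilon^{-2}$. It suffices to compute $\omega(T)$ within $\varepsilon/(2\Lambda_0)$ in $H^{-1}$ and to keep the modes up to $\Lambda_0$.

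Let $\omega_\Lambda$ solve the Galerkin system
\[
\omega_\Lambda'=V(\omega_\Lambda),\qquad V(f)=\nu\Delta f+P_{\le\Lambda}\cN(f,f)+\beta b,\qquad \omega_\Lambda(0)=P_{\le\Lambda}u .
\]
It satisfies $\|\omega_\Lambda\|\le CR$. Its residual in \eqref{ns} has $H^{-2}$ norm at most
\[
C\Lambda^{-1/2}\|\vv(\omega_\Lambda)\otimes\vv(\omega_\Lambda)\|_{H^{1/2}}\le CR^2\Lambda^{-1/2}.
\]
By \eqref{lady} and Gronwall's inequality, $\|\omega(T)-\omega_\Lambda(T)\|_{H^{-1}}\le e^{CR^2}\Lambda^{-1/2}$. This is at most $\varepsilon/(4\Lambda_0)$ for a moderate $\Lambda$.

We equip the Galerkin space with the $H^{-1}$ norm. Within distance one of the ball $\{\|g\|\le CR\}$, both $V$ and its derivative are bounded by a moderate number $H\ge1$. For $g$ in that ball, \eqref{lady} gives
\[
\langle V(f)-V(g),f-g\rangle_{H^{-1}}\le CR^2\|f-g\|_{H^{-1}}^2 .
\]
Apply the explicit Euler method with a step $h\le H^{-2}$ dividing $T$, and allow an additional error $h^2$ in each step. As long as the error $e_i$ is at most one, it satisfies
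\[
e_{i+1}\le(1+ChR^2+h^2H^2)^{1/2}e_i+2H^2h^2 .
\]
Hence $e_i\le e^{CR^2}H^2h\le\varepsilon/(4\Lambda_0)$ at every step, for a moderate value of $1/h$.

One Euler step is a quadratic map in $O(\Lambda^2)$ variables, with moderate coefficients, on a set of moderate diameter. Write products as differences of squares, and replace each square by a piecewise linear interpolant. This realizes the step within $h^2/2$ by a ReLU network of bounded depth, moderate size and moderate weights. We store the state between steps through $t=\sigma(t)-\sigma(-t)$. Rounding the weights to $S^{-1}\mathbb Z$ changes one step by at most $h^2/2$ once $S$ exceeds a moderate number.

Compose the $T/h$ steps and keep the modes up to $\Lambda_0$. Then clip each output coordinate at $\pm\lceil R+|\beta|T\rceil$, which does not increase the error. The result $\FF$ lies in $\mathscr D(S)$ and proves the first assertion. It also satisfies $\|\FF(u)\|\le CR\Lambda_0$ for all $u\in\cU$, so
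\[
\|\GG-\FF\|_{L^2_\rho(\cV)}\le\varepsilon+CR\Lambda_0e^{-cR^2}.
\]
For $R^2=C\log(2/\varepsilon)$ this is at most $2\varepsilon$, and it suffices that $S\ge(2/\varepsilon)^C$. This proves the second assertion. \qed

\appendix

\section{Proof of Lemma \ref{lem:disj}}\label{app:disj}

We use Razborov's method \cite{raz}, in the polynomial form found in \cite{ksw}, with product measures.

For $|\tau|\le1/2$, let $\mathbb P_\tau$ treat the elements $j$ independently, with
\[
\mathbb P_\tau(j\in X)=\mathbb P_\tau(j\in Y)=\tfrac13,\qquad \mathbb P_\tau(j\in X\cap Y)=\tfrac19(1+2\tau).
\]
All these measures have the same marginals, and $\mathbb P_0$ is their product. Let $\mathbb P_*$ be proportional to $\max_\tau\mathbb P_\tau$. The value $\mathbb P_\tau(X,Y)$ depends only on $|X|$, $|Y|$ and $|X\cap Y|$. So the maximum has total mass at most $(d+1)^3$, and $\mathbb E_\tau|f-g|^2\le10^{-2}$ for every $\tau$.

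Note that $H\ge1$. The rows of the four components of $g$ span a space of dimension at most $4M$. Let $\{\varphi_i\}$ be a basis of it that is orthonormal for the marginal law. Put $G_1(X)=\mathbb E_Y|g(X,Y)|^2$ and $G_2(Y)=\sum_i\varphi_i(Y)^2$. Then
\[
|g(X,Y)|^2\le G_1(X)G_2(Y),\qquad \mathbb EG_1\le4H^2,\qquad \mathbb EG_2\le4M .
\]
Define $k=|g|^2\,\mathbf 1_{\{G_1\le400H^2\}}\mathbf 1_{\{G_2\le400M\}}$. The indicators remove probability at most $0.02$ under each $\mathbb P_\tau$. The kernel $k$ has rank at most $4M^2$ and is bounded by $400^2H^2M$. As an integral operator it therefore has Schatten-$1$ norm at most $Z:=2\cdot400^2H^2M^2$.

Let $\chi_j$ be the indicator of $j\in X$, normalized to mean zero and variance one, and let $\chi_I=\prod_{j\in I}\chi_j$. The functions $\chi_I$ are orthonormal. The density of $\mathbb P_\tau$ with respect to $\mathbb P_0$ is $\prod_j(1+\tau\chi_j(X)\chi_j(Y))$. Hence
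\[
\pi(\tau):=\mathbb E_\tau k=\sum_I\tau^{|I|}\langle k\chi_I,\chi_I\rangle,\qquad \sum_I|\langle k\chi_I,\chi_I\rangle|\le Z .
\]
Truncating $\pi$ at degree $\ell=\lceil\log_2(100Z)\rceil$ changes it by at most $0.01$ on $[-1/2,1/2]$. On this interval $0\le\pi\le4H^2$.

At $\tau=-1/2$ the sets are disjoint, so $\pi\le0.04$. At $\tau=-1/2+9/(2d)$ they have exactly one common element with probability at least $1/e$, so
\[
\pi\ge\bigl(\sqrt{1/e-0.02}-0.1\bigr)^2\ge0.23 .
\]
By Markov's inequality for polynomials, the truncation has derivative at most $10H^2\ell^2$ on the interval. Thus $0.17\le45H^2\ell^2/d$. Since $\ell\le2\log_2(HM)+C$, the lemma follows. \qed

\section{Proof of Proposition \ref{prop:spec}}\label{app:spec}

With $\xi\times\eta=\xi_1\eta_2-\xi_2\eta_1$, direct computation gives
\begin{equation}\label{symbol}
\cN(e_\xi,e_\eta)=\mathsf m(\xi,\eta)e_{\xi+\eta},\qquad \mathsf m(\xi,\eta)=\tfrac12(\xi\times\eta)\bigl(|\eta|^{-2}-|\xi|^{-2}\bigr).
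\end{equation}
It follows that $\cL=JQ$, where $J=\frac12\sin(x_1+x_2)(\partial_1-\partial_2)$ is skew-symmetric. The complex span of the modes $e_{(j+1,j)}$, $j\in\mathbb Z$, is invariant under $J$ and $Q$. We identify its closure with $\ell^2(\mathbb Z)$, on which
\[
(\cL y)_j=\tfrac14(q_{j-1}y_{j-1}-q_{j+1}y_{j+1}),\qquad q_j=1-\frac2{2j^2+2j+1}.
\]
Here $q_0=q_{-1}=-1$, $q_{-1-j}=q_j$, and $3/5\le q_j<1$ for all other $j$.

\smallskip
\noindent\textbf{An unstable eigenvalue.}
We use the following theorem of Pontryagin \cite{pont}. Let $Q$ be a bounded, boundedly invertible, self-adjoint operator on a complex Hilbert space, whose negative spectral subspace has finite dimension $k$. Then every bounded operator that is symmetric for $\langle Q\cdot,\cdot\rangle$ has an invariant subspace of dimension $k$. Applied to $i\cL$, it shows that $\cL$ has an eigenvector $y\in\ell^2(\mathbb Z)$.

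Suppose that its eigenvalue is $it/4$ with $t$ real. Then $v_j=i^jq_jy_j$ satisfies
\[
v_{j-1}+v_{j+1}=t\,v_j/q_j .
\]
If $|t|\ge2$, the sequence $|v_j|$ is convex and square summable, hence zero. If $|t|<2$, the limiting transfer matrix $\left(\begin{smallmatrix}t&-1\\1&0\end{smallmatrix}\right)$ is an isometry for some norm on $\mathbb C^2$. The actual transfer matrices are invertible and differ from it by the summable amount $O(j^{-2})$. So a nonzero solution cannot tend to zero. Both cases are impossible, and the eigenvalue $\lambda$ has $\operatorname{Re}\lambda\ne0$.

We have $y=(J-\lambda)^{-1}J(I-Q)y$. The operator $(J-\lambda)^{-1}J$ is a convolution with an exponentially decaying kernel, because $J$ has a purely imaginary trigonometric symbol. Since $1-q_j=O(j^{-2})$, iteration shows that $y$ decays faster than every power.

The map $y_j\mapsto(-1)^jy_j$ anticommutes with $\cL$, so we may assume $\mu:=\operatorname{Re}\lambda>0$. The antilinear map $(\Theta y)_j=(-1)^j\bar y_{-1-j}$ commutes with $\cL$ and satisfies $\Theta^2=-I$. Hence $y$ and $\Theta y$ are linearly independent eigenvectors, with eigenvalues $\lambda$ and $\bar\lambda$. We obtain smooth eigenfunctions $y_1^\pm,y_2^\pm$, linearly independent, whose eigenvalues have real part $\pm\mu$.

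\smallskip
\noindent\textbf{Proofs of (1)--(3).}
Define
\[
a_\pm(f)=\bigl(\langle Qf,y_1^\mp\rangle,\langle Qf,y_2^\mp\rangle\bigr).
\]
These maps vanish on the range of $P_0$, and (1) follows from $\langle Q\cL f,y\rangle=-\langle Qf,\cL y\rangle$.

Let $Z_\pm\subset\cU$ consist of the real parts of the functions in the complex span of $y_1^\pm,y_2^\pm$. The frequencies $(j+1,j)$ are distinct from their negatives, so taking real parts is injective. Thus $\dim Z_\pm=4$, $Z_+\cap Z_-=\{0\}$ and $P_0Z_\pm=0$. The flow of $\cL$ on $Z_\pm$ preserves $\cQ$ and tends to zero in one time direction, so $\cQ$ vanishes on $Z_\pm$. Consequently $P:Z_\pm\to\cP$ is injective, and hence bijective.

Suppose that $P_0f=0$ and $a_\pm(f)=0$. Then $f$ is $\cQ$-orthogonal to $Z_\mp$. Choosing $g\in Z_\mp$ with $Pg=Pf$, we get
\[
\cQ(f)=\cQ(f-g)\ge\tfrac12\|f-g\|^2\ge\tfrac12\operatorname{dist}(f,Z_\mp)^2 .
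\]
Since $\cQ$ is negative definite on $\cP$, the map $a_+$ is injective there, which proves (2). Since $Z_+\cap Z_-=\{0\}$, the same inequality gives $\cQ(f)\ge c\|f\|^2$ when $P_0f=0$ and $a_+(f)=a_-(f)=0$. Splitting off a finite-dimensional complement, we obtain for all $f$
\[
\cQ(f)\ge c\|(I-P_0)f\|^2-C\bigl(|a_+(f)|^2+|a_-(f)|^2\bigr).
\]
Multiplying $a_\pm$ by a large constant gives (3). \qed

\section{Proof of Proposition \ref{prop:amp}}\label{app:amp}

Assume $p\ne0$, and let $\zeta$ be the difference of the two solutions. Then $\zeta(0)=p$ and
\[
\partial_t\zeta=\nu\Delta\zeta+r\cL\zeta+2\cN(z,\zeta)+\cN(\zeta,\zeta).
\]
We have $\|\cN(\zeta,\zeta)\|\le\|\vv(\zeta)\|_{L^\infty}\|\nabla\zeta\|\le C\|\nabla\zeta\|^2$. So \eqref{cons} and \eqref{visc} give, for small $\gamma$,
\[
\cQ(\zeta)'\le4\nu\|\zeta\|^2-2\nu\|\nabla\zeta\|^2+C\gamma\|\nabla\zeta\|^2\le4\nu\|\zeta\|^2 .
\]
Since $\cL=JQ$, we have $\|P_0\cL f\|\le C_1E_0(f)^{1/2}$ for some $C_1$. Put
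\[
A=|a_+(\zeta)|,\qquad E=E_0(\zeta)+\Bigl(\frac{\mu}{4C_1}\Bigr)^2\|P_0\zeta\|^2\asymp\|\zeta\|^2 .
\]
The pairing of $\cN(f,g)$ with a fixed smooth function is $O(\|f\|\|g\|)$. Applying $a_\pm$ and $P_0$ to the equation, and using Proposition~\ref{prop:spec}(1), we find
\begin{equation}\label{cone}
\bigl|(A^2)'-2\mu rA^2\bigr|\le C(1+\sqrt E)E,\qquad
(E-A^2)'\le\tfrac12\mu rE+C(1+\sqrt E)E .
\end{equation}

By Proposition~\ref{prop:spec}(2), there is a constant $C_2\ge2$ with $E(0)<C_2A(0)^2$. Let $[0,t_1]$ be the largest interval in $[0,T]$ on which $\sqrt E\le c_2R$, where $c_2>0$ is a small constant. If $E=C_2A^2>0$ at a time in this interval, then by \eqref{cone},
\[
(C_2A^2-E)'\ge\bigl(\mu r-\tfrac12\mu r-CC_2(1+c_2R)\bigr)E>0 .
\]
As long as $E\le C_2A^2$, the first estimate in \eqref{cone} gives
\[
|(\log A)'-\mu r|\le C(1+A),\qquad A'\ge cRA .
\]
In particular $A$ stays positive. Therefore $E<C_2A^2$ on all of $[0,t_1]$, and $\int_0^tA\le CA(t)/R\le C$ there. Integrating the estimate for $\log A$ yields
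\[
\sqrt{E(t)}\asymp A(t)\asymp\|p\|\exp\Bigl(\mu\int_0^tr\Bigr),\qquad t\le t_1,
\]
with constants independent of $\gamma$. Thus $\sqrt E\le C\gamma R<c_2R$ on $[0,t_1]$ if $\gamma$ is small, and so $t_1=T$. Since $A(T)=|F(u_*+p)-F(u_*)|$, the proposition follows. \qed

\section{Proof of Proposition \ref{prop:graph}}\label{app:graph}

We solve the equation with the unstable coordinate prescribed at the final time, as in the Lyapunov--Perron method. All losses in $R$ are then polynomial.

\smallskip
\noindent\textbf{A linear boundary value problem.}
Let $g\in L^\infty(0,T;\cU)$ and $y\in\mathbb C^2$, and put $G=|y|+\sup_t\|g(t)\|$. We claim that there is a unique $p\in\cP$ for which
\begin{equation}\label{bvp}
\partial_t\zeta=\nu\Delta\zeta+r\cL\zeta+g,\qquad \zeta(0)=p,\qquad a_+(\zeta(T))=y,
\end{equation}
and that $\sup_t\|\zeta(t)\|\le CRG$.

Given a solution, let $U=\sup_t\|(I-P_0)\zeta(t)\|$. Then $a_\pm(\zeta)'=rM_\pm a_\pm(\zeta)+O(U+G)$. We integrate the equation for $a_+$ backward and the equation for $a_-$ forward. Using $\|p\|\le C|a_+(p)|$, we obtain
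\[
\sup_t|a_\pm(\zeta)|\le CG+CU/R .
\]
By \eqref{cons} and \eqref{visc}, $\cQ(\zeta)'\le-4\nu\cQ(\zeta)+2UG$. Since $\cQ(p)\le0$, this gives $\cQ(\zeta)\le CUG$. Proposition~\ref{prop:spec}(3) now yields $U^2\le C(G^2+U^2/R^2+UG)$, so $U\le CG$. The equation for $P_0\zeta$ gives $\|P_0\zeta\|\le C(RU+G)$, which proves the bound. The bound shows that the linear part of the affine map $p\mapsto a_+(\zeta(T))$ is injective. As $\cP$ and $\mathbb C^2$ have the same real dimension, the claim follows.

\smallskip
\noindent\textbf{Estimates in Fourier norms.}
For $f,g\in C([0,T];\cA)$ and $q\in\{1,2,\infty\}$, define
\[
\|f\|_q=\|f\|_{L^q(0,T;\cA)}+|a_+(f(T))|,\qquad
\cB(f,g)(t)=\int_0^te^{\nu(t-t')\Delta}\cN(f(t'),g(t'))\,\dd t' .
\]
The symbol in \eqref{symbol} satisfies $|\mathsf m(\xi,\eta)|\le|\xi+\eta|^2/(|\xi||\eta|)$. Hence
\[
\sum_\xi|\xi|^{-2}|\widehat{\cN(f,g)}(\xi)|\le\|f\|_{\cA}\|g\|_{\cA}.
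\]
The function $t\mapsto|\xi|e^{-\nu t|\xi|^2}$ is at most $Ct^{-1/2}$, has $L^2$ norm at most $C$, and has $L^1$ norm at most $C/|\xi|$. Also $|a_+(h)|\le C\sum_\xi|\xi|^{-3}|\hat h(\xi)|$. By the inequalities of Young and Minkowski,
\begin{equation}\label{bil}
\|\cB(f,g)\|_q\le C\|f\|_\infty\|g\|_q,\qquad
\|\cB(f,g)\|_2+\Lambda\|P_{\ge\Lambda}\cB(f,g)\|_1\le C\int_0^T\|f\|_{\cA}\|g\|_{\cA}\,\dd t,
\end{equation}
where $P_{\ge\Lambda}$ is the projection onto $|\xi|\ge\Lambda$.

Given $f,z\in C([0,T];\cA)$, consider the problem of finding $\zeta\in C([0,T];\cA)$ and $p\in\cP$ with
\begin{equation}\label{mild}
\zeta=f+e^{\nu t\Delta}p+2\cB(\bar\omega+z,\zeta),\qquad a_+(\zeta(T))=0 .
\end{equation}
We claim that if $\|z\|_\infty=O(R^{-12})$, it has a unique solution $\zeta=\mathcal S_zf$, $p=\pi_zf$, and that
\begin{equation}\label{res}
\|\mathcal S_zf\|_q\le R^{11}\|f\|_q,\qquad
\|\pi_zf\|\le R^{11}\|f\|_1,\qquad
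\|\mathcal S_zf-f\|_2\le CR^{12}\|f\|_1 .
\end{equation}

First let $z=0$, and put $\cK=2\cB(\bar\omega,\cdot)$. Let $\cA^\tau$ have norm $\sum_\xi|\xi|^\tau|\hat f(\xi)|$, so that $\cA=\cA^{-1}$. By \eqref{bil} and Young's inequality, $\cK$ acts with norm at most $CR$ in each step of
\[
L^1_t\cA\to L^2_t\cA\to L^4_t\cA\to L^\infty_t\cA .
\]
Since $\cL$ maps $\cA^\tau$ to $\cA^{\tau-1}$ and $t^{-3/4}$ is integrable, $\cK$ also maps $L^\infty_t\cA^\tau$ to $L^\infty_t\cA^{\tau+1/2}$ with norm at most $CR$. Therefore $g=r\cL\cK^7f$ is bounded by $CR^8\|f\|_1$ in $L^\infty_t\cA^0\subset L^\infty_t\cU$.

Write $\zeta=\sum_{j=0}^7\cK^jf+\tilde\zeta$. Then \eqref{mild} becomes \eqref{bvp} for $\tilde\zeta$, with this $g$ and with $|y|\le CR^7\|f\|_1$. So $p$ exists, and $\|p\|+\sup_t\|\tilde\zeta\|\le CR^9\|f\|_1$. The solution is unique, since for a given $p$ the Volterra equation has only one solution. Using $\cU\subset\cA^{-3/2}$ in the identity $\tilde\zeta=e^{\nu t\Delta}p+\cK^8f+\cK\tilde\zeta$, we get $\|\tilde\zeta\|_\infty\le CR^{10}\|f\|_1$. This proves the first two bounds in \eqref{res} for $z=0$, with $CR^{10}$ in place of $R^{11}$.

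For general $z$, problem \eqref{mild} reads $\zeta=\mathcal S_0(f+2\cB(z,\zeta))$ and $p=\pi_0(f+2\cB(z,\zeta))$. By \eqref{bil}, the Neumann series converges in each of the three norms, which gives the first two bounds. The third follows from \eqref{mild} and \eqref{bil}, because $\|\zeta-f\|_2\le C\|p\|+CR\|\zeta\|_1$. We also record that
\begin{equation}\label{cancel}
\pi_z(e^{\nu t\Delta}p)=-p\qquad\text{for }p\in\cP,
\end{equation}
since $\zeta=0$ is then the solution.

\smallskip
\noindent\textbf{Proof of (1).}
Let $Pw=0$ and $\|w\|_{\cA}<3R^{-23}$. By \eqref{bil} and \eqref{res}, the equation
\[
z=\mathcal S_0\bigl(e^{\nu t\Delta}w+\cB(z,z)\bigr)
\]
defines a contraction on a ball $\|z\|_\infty\le CR^{-12}$. Its solution $z=z(w)$ is smooth in $w$, by the implicit function theorem. Put $\Phi(w)=\pi_0(e^{\nu t\Delta}w+\cB(z,z))$. Then $\|\Phi(w)\|\le CR^{-12}$, and
\begin{equation}\label{fixed}
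z=e^{\nu t\Delta}(w+\Phi(w))+2\cB(\bar\omega,z)+\cB(z,z),\qquad a_+(z(T))=0 .
\end{equation}
Thus $\bar\omega+z$ is a mild solution of \eqref{ns} with initial value $u_*$ and bounded velocity. If $w\in\cU$, it is the solution defining $\GG$, because mild solutions with velocity in $L^\infty(0,T;L^4)$ are unique. Since $a_+(b)=0$, we get $F(u_*)=0$. Finally,
\[
\partial_tz+\vv(\bar\omega+z)\cdot\nabla z+\vv(z)\cdot\nabla\bar\omega=\nu\Delta z
\]
gives $\|z(t)\|\le\|z(0)\|+CR\|z\|_\infty\le R^{-1}$ when $\|w\|\le3\delta$.

\smallskip
\noindent\textbf{Proof of (2).}
Let $f=e^{\nu t\Delta}\psi_j$ and $f'=e^{\nu t\Delta}\psi_l'$. From their explicit form,
\[
\|f\|_2+\|f'\|_2\le C,\qquad \|f\|_1+\|f'\|_1\le C/\Lambda .
\]
Differentiating \eqref{fixed} once gives $Dz[\psi_j]=\mathcal S_zf$ and $Dz[\psi_l']=\mathcal S_zf'$. Differentiating again gives
\[
D^2\Phi(w)[\psi_j,\psi_l']=\pi_z\bigl(2\cB(\mathcal S_zf,\mathcal S_zf')\bigr).
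\]
By \eqref{bil} and \eqref{res},
\begin{equation}\label{replace}
\|\cB(\mathcal S_zf,\mathcal S_zf')-\cB(f,f')\|_1\le CR^{23}/\Lambda .
\end{equation}

The frequencies of $\cB(f,f')$ are $\pm\xi_j\pm\xi_l'$. They have length at least $\Lambda$, except for $\pm(1,0)$ when $j=l$. By \eqref{bil}, the high frequencies contribute $O(1/\Lambda)$ in $\|\cdot\|_1$. When $j=l$, let $k=j\Lambda$ and $\Xi=|\xi_j|^2+|\xi_j'|^2=4k^2+O(k)$. By \eqref{symbol},
\[
\mathsf m(-\xi_j,\xi_j')=-\frac{k(2k+1)}{2|\xi_j|^2|\xi_j'|^2}=-\frac1{4k^2}+O(k^{-3}).
\]
The low-frequency part of $2\cB(f,f')$ is therefore
\[
\frac{k^4\,\mathsf m(-\xi_j,\xi_j')}{\nu(\Xi-1)}\bigl(e^{-\nu t}-e^{-\nu\Xi t}\bigr)\cos x_1 ,
\]
and the coefficient in front is $-(16\nu)^{-1}+O(1/\Lambda)$. In all cases,
\[
\bigl\|2\cB(f,f')+\mathbf 1_{\{j=l\}}\,e^{\nu t\Delta}p_0\bigr\|_1\le C/\Lambda .
\]
Combining this with \eqref{replace}, \eqref{cancel} and the bound on $\pi_z$ in \eqref{res} proves (2). \qed

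\begin{thebibliography}{99}\small

\bibitem{pca} K. Bhattacharya, B. Hosseini, N. B. Kovachki, and A. M. Stuart. Model reduction and neural networks for parametric PDEs. \emph{SMAI J. Comput. Math.}, 7, 2021.

\bibitem{bgo} C. Bortolotto, F. Ganacim, and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.

\bibitem{bp} J. Bourgain and N. Pavlovi\'c. Ill-posedness of the Navier--Stokes equations in a critical space in 3D. \emph{J. Funct. Anal.}, 255, 2008.

\bibitem{tour} S. Brugiapaglia, N. R. Franco, and N. H. Nelsen. A short tour of operator learning theory: Convergence rates, statistical limits, and open questions. arXiv:2603.00819.

\bibitem{bruna} J. Bruna. The multiscale single-index model: A stylized model for hierarchical feature learning. arXiv:2607.03347.

\bibitem{cao} S. Cao, R. Guo, D. Z. Huang, and N. Liu. Operator Barron regularity for elliptic equations and application to neural operator approximation. arXiv:2610.37101.

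\bibitem{cf} P. Constantin and C. Foias. \emph{Navier--Stokes Equations}. University of Chicago Press, 1988.

\bibitem{cc} S. C. Crow and G. H. Canavan. Relationship between a Wiener--Hermite expansion and an energy cascade. \emph{J. Fluid Mech.}, 41, 1970.

\bibitem{dan} A. Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.

\bibitem{prod} Depth separation and sharp approximation bounds under product distributions. Preprint, arXiv:2612.41251.

\bibitem{dnsz} D. D\~ung, V. K. Nguyen, C. Schwab, and J. Zech. Analyticity and sparsity in uncertainty quantification for PDEs with Gaussian random field inputs. arXiv:2201.01912.

\bibitem{es} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.

\bibitem{ksw} H. Klauck, R. \v Spalek, and R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. \emph{SIAM J. Comput.}, 36, 2007.

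\bibitem{klmh} N. B. Kovachki, S. Lanthaler, and H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992.

\bibitem{klm} N. Kovachki, S. Lanthaler, and S. Mishra. On universal approximation and error bounds for Fourier neural operators. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{lmhm} S. Lanthaler, R. Molinaro, P. Hadorn, and S. Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. In \emph{ICLR}, 2023.

\bibitem{ls} S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.

\bibitem{ll} Z. Lei and F. Lin. Global mild solutions of Navier--Stokes equations. \emph{Comm. Pure Appl. Math.}, 64, 2011.

\bibitem{li} Y. Li. On 2D Euler equations. I. On the energy--Casimir stabilities and the spectra for linearized 2D Euler equations. \emph{J. Math. Phys.}, 41, 2000.

\bibitem{fno} Z. Li, N. Kovachki, K. Azizzadenesheli, B. Liu, K. Bhattacharya, A. Stuart, and A. Anandkumar. Fourier neural operator for parametric partial differential equations. In \emph{ICLR}, 2021.

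\bibitem{lx} Z. Lin and M. Xu. Metastability of Kolmogorov flows and inviscid damping of shear flows. \emph{Arch. Ration. Mech. Anal.}, 231, 2019.

\bibitem{deeponet} L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3, 2021.

\bibitem{ms} L. D. Meshalkin and Ya. G. Sinai. Investigation of the stability of a stationary solution of a system of equations for the plane movement of an incompressible viscous liquid. \emph{J. Appl. Math. Mech.}, 25, 1961.

\bibitem{pont} L. S. Pontryagin. Hermitian operators in spaces with indefinite metric. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 8, 1944.

\bibitem{raz} A. A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izv. Math.}, 67, 2003.

\bibitem{rwz} N. Reinhardt, S. Wang, and J. Zech. Statistical learning theory for neural operators. arXiv:2412.17582.

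\bibitem{sch} H. Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384.

\bibitem{ys} J.-Q. Yang and L. Shi. Variation spaces for encoder--decoder neural operators: Approximation and generalization. arXiv:2606.01244.

\end{thebibliography}
\end{document}
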